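# FRACTIONAL MULTICOMMODITY FLOW WITH MANY COMMODITIES TAKES Θ(1/ε) SHORTEST PATH CALLS PER COMMODITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for maximum multicommodity flow that see the network only through shortest path calls. A call assigns lengths to the $m$ arcs of finite capacity and returns a shortest path for one of the $k$ commodities. Fleischer's round-robin scheme finds an $\epsilon$-approximate flow with $O(\epsilon^{-2}(m+k)\log m)$ calls. We determine how far the dependence on $k$ can be improved. Once $m$ and $k$ exceed a fixed polynomial in $1/\epsilon$, every randomized algorithm needs $\Omega(k/\epsilon)$ calls. This holds in acyclic networks whose arcs have capacity one or are uncapacitated, with no restriction on the paths that a commodity may use. A randomized algorithm with $O(\epsilon^{-1}(k\log k+m\log^2(m/\epsilon)))$ expected calls matches the bound up to logarithmic factors when $k\ge m$. If moreover $k\ge m^{1+\delta}$ for a fixed $\delta>0$, the optimal number of calls is $\Theta(k/\epsilon)$. All bounds concern calls, not running time.

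**Key words.** multicommodity flow, approximation algorithm, lower bound, oracle complexity

**AMS subject classifications.** 68Q17, 68W25, 90C35, 90C60

## 1. Introduction.

Consider a directed network with $k$ pairs of terminals $(s_j,t_j)$. A set $E$ of $m$ arcs has finite positive capacities $u(e)$, the other arcs are uncapacitated, and every $s_j$–$t_j$ path meets $E$. We identify a path with its set of arcs in $E$. The *maximum multicommodity flow* problem asks for the largest total amount of flow that can be sent between the pairs within the capacities. A feasible flow is *$\epsilon$-approximate* if its value is at least $1-\epsilon$ times the optimum. In the version with *restricted paths*, commodity $j$ may use only a specified family of its paths.

Several approximation schemes for this problem touch the network through a single subroutine. A *call* $(j,l)$ consists of a commodity and a length function $l:E\to\mathbf R_{\ge0}$. It returns a shortest path of commodity $j$, with ties broken arbitrarily, or reports that there is none. Uncapacitated arcs have length zero, as they do in every dual solution of finite value. We consider algorithms that are given $E$, $u$, $k$ and $\epsilon$, and learn everything else from calls. They may be randomized and may compute without limit between calls. The output is a list of paths, each with its commodity and its amount of flow.

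The scheme of Garg and Könemann [10] examines every commodity before each augmentation, and makes $O(\epsilon^{-2}km\log m)$ calls. Fleischer [9] stays with one commodity until its paths are long enough and then moves to the next. This takes $O(\epsilon^{-2}m\log m)$ calls that lead to augmentations, and $O(\epsilon^{-2}\log m)$ sweeps through the commodities. She then removes $k$ from the running time by merging commodities with a common source. Every distinct source still costs one call per sweep. Our subject is how many of these calls are necessary.

Later improvements use more than shortest path calls. Mądry [16] uses dynamic graph data structures, Chen, Graur and Sidford [5] use continuous optimization with single commodity flow solvers, and Kolmogorov [15] analyzes a round-robin order with minimum cost flow calls.

Lower bounds are known in several nearby settings. Klein and Young [14] show that Dantzig–Wolfe methods can need a number of iterations proportional to $\epsilon^{-2}$ on a single packing polytope. Building on this, Blankenburg [3] proves a bound of $\Omega(\epsilon^{-2}(m+k)\log m)$ for min-max resource sharing, within a restricted class of algorithms. Diakonikolas and Kornowski [8] show that deterministic packing solvers need about $1/\epsilon$ matrix-vector products. The closest work is that of Carmon, Jambulapati, Jin and Sidford [4]. They show that minimizing the maximum of $k$ Lipschitz convex functions on a Euclidean ball takes $\Omega(k\epsilon^{-2/3})$ queries. For general algorithms in our model we know of no earlier bound beyond the trivial $\Omega(m+k)$.

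We show that $\Theta(1/\epsilon)$ calls per commodity are necessary and sufficient when $m$ is polynomially large in $1/\epsilon$ and $k\ge m^{1+\delta}$. Figure 1.1 lists the results.

| source | number of calls | conditions |
|---|---|---|
| [10] | $O(\epsilon^{-2}km\log m)$ | deterministic |
| [9] | $O(\epsilon^{-2}(m+k)\log m)$ | deterministic |
| Theorem 4.3 | $O(\epsilon^{-1}(k\log k+m\log^2(m/\epsilon)))$ | in expectation |
| Theorem 2.4 | $\Omega(k/\epsilon)$, even for the value | restricted paths; $m,k\ge A\epsilon^{-3}\log(1/\epsilon)$ |
| Theorem 3.4 | $\Omega(k/\epsilon)$ | acyclic networks, all paths allowed; $m,k\ge\epsilon^{-A}$ |
| Corollary 4.4 | $\Theta(k/\epsilon)$ | randomized; $m\ge\epsilon^{-A}$, $k\ge m^{1+\delta}$ |

FIG. 1.1. *Shortest path calls for maximum multicommodity flow. Here $A$ is an absolute constant, $\delta>0$ is fixed, and $\epsilon\le1/24$.*

From [4] we take the idea of placing the members of a chain at random indices, so that each costs $\Omega(k)$ queries to find. Our chain is an augmenting structure of $\Theta(1/\epsilon)$ paths, concealed by slightly shorter decoys. The main difficulty is to realize it in a network. Paths of one commodity that share an arc can be spliced, and the spliced paths give the chain away. We overcome this with an acyclic graph in which every dense set of vertices contains a long path that has no shortcut. This graph uses directions in convex position, an idea that goes back to Behrend [2] and was applied to shortcuts by Hesse [12]. It is in the spirit of the flow-cut gap construction of Chuzhoy and Khanna [6].

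The upper bound combines the center of gravity method with Clarkson's reweighting [7]. That $O(\epsilon^{-1}\log k)$ reweighting rounds suffice for an approximation, and $O(1/\epsilon)$ with larger samples, follows Assadi's analysis for matchings [1]. The algorithm also finds an approximate dual solution, and it handles weighted commodities with no additional calls.

The lower bounds are statements about calls. The hard networks have many uncapacitated arcs, which $m$ does not count, and the bounds do not constrain an algorithm that reads the whole network. Likewise, our algorithm computes centroids, and we do not claim that it runs faster than earlier schemes.

## 2. Maximum multicommodity flow with restricted paths.

Let $\mathcal P_j$ be the family of paths available to commodity $j$, let $\mathcal P=\bigcup_j\mathcal P_j$, and write $l(P)=\sum_{e\in P}l(e)$. The problem and its dual are

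$$\max\Big\{\sum_{P\in\mathcal P}x(P):\ \sum_{P\ni e}x(P)\le u(e)\ \ \forall e\in E,\quad x\ge0\Big\},\qquad\textbf{(P)}$$

$$\min\Big\{\sum_{e\in E}u(e)l(e):\ l(P)\ge1\ \ \forall P\in\mathcal P,\quad l\ge0\Big\}.\qquad\textbf{(D)}$$

Fix $0<\epsilon\le1/24$, and let $T$ be the largest even integer with $4(T+1)\epsilon<1$. Then $T\ge4$ and $T\ge1/(8\epsilon)$. Set

$$r=(2T+1)^2\lceil2\ln(2T^2)\rceil,\qquad R=r-\frac r{2T+1},\qquad\kappa=\frac1{800}.$$

A *link* $e$ is a pair of unit capacity arcs $e^+$ and $e^-$. Its length is $l(e^+)+l(e^-)$. A *block* is a set of $rT$ links. For a set $V$ of links, $V^+$ and $V^-$ denote the corresponding sets of arcs. Given a partition of a block into sets $V_1,\dots,V_T$ of size $r$, define the *hidden paths*

$$N_0=V_1^+,\qquad N_t=V_t^-\cup V_{t+1}^+\quad(0<t<T),\qquad N_T=V_T^-.$$

They are disjoint, so together they carry $T+1$ units of flow. Every other path in our instances will contain $R$ whole links. The first lemma will show that half a unit is lost if the middle path $N_{T/2}$ is not used.

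LEMMA 2.1. *There are length functions $l^\sharp$ and $l^\flat$ on the block, of total length $T+1$ and $T+\frac12$ respectively, under which every link has length at least $1/R$. Moreover, $l^\sharp(N_t)\ge1$ for all $t$, and $l^\flat(N_t)\ge1$ for all $t\ne T/2$.*

*Proof.* For $e\in V_t$, let $l^\sharp(e^+)=(T+1-t)/(rT)$ and $l^\sharp(e^-)=t/(rT)$. Every hidden path has length one. Every link has length $(T+1)/(rT)$, which exceeds $(2T+1)/(2rT)=1/R$.

Let $l^\flat$ equal $1/R$ on $V_t^+$ for $t\le T/2$ and on $V_t^-$ for $t>T/2$, and zero elsewhere. Its total is $rT/R=T+\frac12$. Every $N_t$ with $t\ne T/2$ contains $r\ge R$ arcs of length $1/R$. □

Let $\theta(l)$ be the total length of the $R$ shortest links of the block. Since $R$ is slightly less than $r$, it is hard to make a hidden path shorter than $\theta(l)$ without knowing its arcs. We use Hoeffding's inequality [13]: a sum of $r$ numbers drawn from a population in $[0,q]$, with or without replacement, falls below its mean by at least $z$ with probability at most $\exp(-2z^2/(rq^2))$.

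LEMMA 2.2. *Let $U$ be a set of at least $2r$ links of the block, and let $(V,W)$ be a uniformly random pair of disjoint $r$-element subsets of $U$. For every $l$,*
$$\Pr[\,l(V^-\cup W^+)<\theta(l)\,]\le T^{-2}.$$

*Proof.* Let $q$ be the $R$th smallest link length. We may assume $q>0$. Decrease arc lengths, keeping them nonnegative, until every link that was longer than $q$ has length exactly $q$. This preserves $\theta(l)$ and can only enlarge the event. Now all arc lengths lie in $[0,q]$, and the amounts by which the links fall short of $q$ sum to $Rq-\theta(l)$.

The mean of $l(V^-)+l(W^+)$ is $r$ times the average link length in $U$. It is therefore at least

$$rq-\frac r{|U|}\big(Rq-\theta(l)\big)\ \ge\ \theta(l)+(r-R)q\ =\ \theta(l)+\frac{rq}{2T+1}.$$

The event thus requires $l(V^-)$ or $l(W^+)$ to fall below its mean by $rq/(2(2T+1))$. This has probability at most $2\exp(-r/(2(2T+1)^2))\le T^{-2}$. □

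**2.1. Searching one block.** The following experiment underlies both lower bounds. Fix a set $F$ of $K$ commodities and a *background rule*, which assigns to each call either a path or the answer "no path," regarded as having infinite length. Choose the partition $V_1,\dots,V_T$ uniformly at random. Independently, choose distinct *owners* $J_0,\dots,J_T$ uniformly from $F$.

A call $(j,l)$ returns $N_t$ if $j=J_t$ and $N_t$ is strictly shorter than the background answer. Otherwise it returns the background answer. The call is *guarded* if the background answer has length at most $\theta(l)$.

LEMMA 2.3. *Suppose $K\ge T/\kappa$. Consider a deterministic algorithm that makes at most $Q\le\kappa KT$ calls and then names at most $T+1$ commodities. With probability at least $19/20$, at least one of the following holds.*

(a) *More than $\kappa K/T$ distinct commodities receive an unguarded call.*

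(b) *The path $N_{T/2}$ is never returned, and $J_{T/2}$ is not named.*

*Proof.* Say that $N_t$ and $J_t$ have *depth* $\min\{t,T-t\}$. We compare the true run with an *ideal run*, which has stages $d=0,1,\dots,T/2-1$. In stage $d$, calls are answered as if the hidden paths of depth greater than $d$ did not exist. The stage ends with its first call to $J_d$ or $J_{T-d}$. The ideal run stops when the algorithm halts or the last stage ends. If it meets answers that cannot occur in a true run, the algorithm continues in any fixed way within its limits.

Let $H_d$ consist of the sets $V_1,\dots,V_d$ and $V_{T-d+1},\dots,V_T$, together with the owners of depth at most $d$. These sets determine all hidden paths of depth less than $d$. Hence $H_d$ determines the ideal run up to, but excluding, the answer to the last call of stage $d$.

Now condition on $H_d$, and let $N_t$ have depth greater than $d$. Then $J_t$ is uniform on at least $K-T\ge K/2$ commodities. Independently, $(V_t,V_{t+1})$ is distributed as in Lemma 2.2, with $U$ the set of links not listed in $H_d$. We bound the probabilities of four events in the ideal run.

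*Event 1: the last stage ends.* Given the sets in $H_d$ and the owners of depth less than $d$, the calls of stage $d$ follow a fixed sequence until one of them reaches $J_d$ or $J_{T-d}$. So the stage ends within $z$ calls with probability at most $4z/K$. The expected number of stages that end within $4Q/T$ calls is therefore at most $8Q/K$. If all $T/2$ stages end, at least $T/4$ of them are this short. By Markov's inequality, Event 1 has probability at most $32Q/(KT)\le32\kappa$.

*Event 2: some call $(J_t,l)$ has $l(N_t)<\theta(l)$, where the depth of $N_t$ exceeds the current stage.* By Lemma 2.2 and a union bound over calls and values of $t$, the probability is at most $QT\cdot(2/K)\cdot T^{-2}\le2\kappa$.

*Event 3: one of the first $\lfloor\kappa K/T\rfloor$ commodities to receive an unguarded call is, at its first such call, an owner whose depth exceeds the current stage.* The probability is at most $(\kappa K/T)\cdot T\cdot(2/K)=2\kappa$.

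*Event 4: the algorithm halts and names $J_{T/2}$.* The partition and the other owners determine the ideal run. So the probability is at most $2(T+1)/K\le4\kappa$.

With probability at least $1-40\kappa=19/20$, none of these events occurs. Assume this, and assume that (a) fails in the true run. At the first call where the two runs receive different answers, the true run receives some $N_t$ whose depth exceeds the current stage. If this call is guarded, Event 2 occurs. If it is unguarded, Event 3 occurs, because (a) fails and the stage number never decreases. So the runs coincide. The ideal run never returns $N_{T/2}$, and Event 4 does not occur, which gives (b). □

THEOREM 2.4. *Let $\epsilon\le1/24$ and $m,k\ge2rT$, where $2rT=O(\epsilon^{-3}\log(1/\epsilon))$. Suppose that, on every instance with restricted paths, a randomized algorithm returns a number in $[(1-\epsilon)\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. Then it makes $\Omega(k/\epsilon)$ calls in the worst case.*

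*Proof.* Take one block, and add unused arcs to bring the total to $m$. Order the arcs of the block. Use uncapacitated arcs to join each source to every tail, and every head to all later tails and all sinks. Every nonempty set of arcs of the block is now a path.

Let $\mathcal P_j$ consist of all unions of $R$ links, together with $N_t$ if $j=J_t$. Take $F$ to be all the commodities. The background rule returns the $R$ shortest links, so every call is guarded.

This instance has optimum at least $T+1$. By Lemma 2.1, deleting $N_{T/2}$ gives an instance with optimum at most $T+\frac12<(1-\epsilon)(T+1)$. Run the algorithm on both instances with the same random bits. Both outputs are correct, and hence different, with probability at least $1/3$. But the runs coincide unless $N_{T/2}$ is returned. If the algorithm makes at most $\kappa kT$ calls, this has probability at most $1/20$ by Lemma 2.3. □

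## 3. Maximum multicommodity flow in acyclic networks.

We now let each commodity use all of its paths. An owner can no longer have decoys in the block of its hidden path, since it could start on the hidden path and finish on a decoy. Instead we use many blocks, and a decoy takes one link from each of $R$ different blocks. The algorithm may make most blocks very long, so every dense set of blocks must support a decoy. At the same time, no decoy may have a shortcut.

**3.1. A graph with many routes.** The next lemma provides the pattern in which the blocks are connected.

LEMMA 3.1. *Let $R\ge2$ and $1/\alpha$ be positive integers. There is an acyclic directed graph $\Gamma$ with $B=(R/\alpha)^{O(1)}$ vertices, and a family of directed paths called routes, with the following properties.*

(i) *Every directed path between the two ends of a route has exactly $R$ vertices.*

(ii) *Every set of at least $\alpha B$ vertices contains a route.*

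*Proof.* Let $L=4R^2/\alpha$, $D=2L/\alpha$ and $Z=LD^2$. The vertex set is $\{1,\dots,L\}\times(\mathbf Z/Z\mathbf Z)^2$, so $B=LZ^2$. A *line of direction $i$*, for $1\le i\le D$, is a set of the form

$$\{(p,\ y+p\cdot(i,i^2)):1\le p\le L\},$$

ordered by $p$. The $Z^2$ lines of each direction partition the vertices. For each line and each vertex on it, choose a *counter* uniformly and independently from $\{1,\dots,R\}$. On each line, draw an arc from every vertex to every later vertex whose counter on that line is larger by one. A route is a path along one line with counters $1,2,\dots,R$. The graph is acyclic, since $p$ increases along arcs.

Consider any path between the ends of a route of direction $i$. Suppose its $s$th arc has direction $i_s$ and increases $p$ by $\Delta_s>0$. Then

$$\sum_s\Delta_s\,(i_s,i_s^2)\equiv\sum_s\Delta_s\,(i,i^2)\pmod Z.$$

All coordinates on both sides lie in $[0,Z)$, so the two sides are equal. It follows that $\sum_s\Delta_s(i_s-i)^2=0$. The path therefore stays on the line of the route, and its counter rises from $1$ to $R$ in unit steps. This proves (i) for every choice of counters.

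Now fix a set $S$ of at least $\alpha B$ vertices. In each direction, at least $\alpha Z^2/2$ lines contain $\alpha L/2=2R^2$ or more vertices of $S$. In all, there are at least $\alpha DZ^2/2=B$ such lines.

In a sequence of independent uniform counters, the expected time until $1,2,\dots,R$ has appeared as a subsequence is $R^2$. By Markov's inequality, each of these lines contains a route inside $S$ with probability at least $1/2$, and the lines are independent. So $S$ contains no route with probability at most $2^{-B}$. There are fewer than $2^B$ such sets $S$, so some choice of counters satisfies (ii). □

**3.2. The network.** Let $h=30T^2$ and $\rho=1/h$, and fix $\Gamma$ from Lemma 3.1 with $\alpha=\rho/2$. Let $\Pi$ be the set of pairs (first vertex, last vertex) of routes, so that $|\Pi|\le B^2$. Choose an integer $C=O(B^2T^4\log(BT))$ large enough that

$$h\,(CB^2+2)^h\exp\Big(-\frac{\rho C/2-1}{2B^2}\Big)\le\frac\kappa{120T}.\tag{3.1}$$

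Take $C$ disjoint copies of $\Gamma$, and replace each vertex by a block. There are $n=BC$ blocks and $m_0=2rTn=\epsilon^{-O(1)}$ capacitated arcs. Assume $m,k\ge m_0$, and add isolated arcs to reach $m$. The number $n(T+1)$ of hidden paths is at most $k/8$, and $k\ge4T/\kappa$.

We make three random choices.

1. Each block is partitioned uniformly and independently into sets $V_1,\dots,V_T$.
2. The hidden paths of all the blocks receive distinct owners, uniformly at random.
3. Each commodity $j$ receives a *label* $\lambda_j(c)$ for each copy $c$. If $j$ owns a hidden path in copy $c$, the label is $\bot$. All other labels are independent. Each is $\bot$ with probability $1/2$, and otherwise uniform in $\Pi$.

Every capacitated arc has its own tail and head. Each block $b$ has two further nodes $\mathrm{in}_b$ and $\mathrm{out}_b$, and each commodity has its own two terminals. We add the following uncapacitated arcs.

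- For each link $e$ of $b$, we join $\mathrm{in}_b$ to the tail of $e^+$, the head of $e^+$ to the tail of $e^-$, and the head of $e^-$ to $\mathrm{out}_b$.
- For each arc $(b,b')$ of a copy of $\Gamma$, we join $\mathrm{out}_b$ to $\mathrm{in}_{b'}$.
- For each hidden path, we list its arcs with the minus arcs first, and join the head of each to the tail of the next. If $j$ is its owner, we join $s_j$ to the first tail and the last head to $t_j$.
- If $\lambda_j(c)$ specifies the blocks $(b,b')$ of copy $c$, we join $s_j$ to $\mathrm{in}_b$ and $\mathrm{out}_{b'}$ to $t_j$.

A *decoy* of commodity $j$ is an $s_j$–$t_j$ path that runs between the two blocks of one of its labels and crosses each block on its way by a single link. By Lemma 3.1(i), a decoy consists of $R$ links. The decoys of $j$ depend only on the labels of $j$.

LEMMA 3.2. *The network is acyclic. Every $s_j$–$t_j$ path either is the hidden path owned by $j$, or contains all the capacitated arcs of a decoy of $j$.*

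*Proof.* The hidden paths of a block partition its capacitated arcs. For $e\in V_t$, the connection from $e^+$ to $e^-$ leads from $N_{t-1}$ to $N_t$. These are the only connections between different hidden paths of the block. Since $\Gamma$ is acyclic, so is the network.

No arc enters a source or leaves a sink, so an $s_j$–$t_j$ path stays in one copy $c$. Suppose $j$ owns $N_t$ in this copy. Then $\lambda_j(c)=\bot$, so the path runs from the first arc of $N_t$ to the last. If it leaves $N_t$, it moves to a later hidden path or out of the block, and cannot return. So it equals $N_t$.

Otherwise the path runs between the blocks of $\lambda_j(c)$. It enters each block on a plus arc and leaves it on a minus arc. Somewhere in the block it therefore passes directly from a plus arc to a minus arc. Hidden paths list their minus arcs first, so these two arcs form a link. Keeping one such link in each block gives a decoy. □

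Calls may thus be answered as follows. For each copy $c$ with $\lambda_j(c)\ne\bot$, select a shortest decoy by a fixed rule that depends only on $l$, $c$ and $\lambda_j(c)$. Return the shortest of these, breaking ties by $c$, unless $j$ owns a strictly shorter hidden path. In that case return the hidden path.

**3.3. The lower bound.** To apply Lemma 2.3, we show that for a typical block few commodities receive an unguarded call. Let $\mu_b(l)$ be the smallest link length in block $b$, and let $q(l)$ be the $\lceil\rho n\rceil$th smallest of these $n$ numbers. A call $(j,l)$ is *covered* if $j$ has a decoy of length at most $Rq(l)$.

LEMMA 3.3. *For every deterministic algorithm and every commodity $j$, the probability that one of the first $h$ calls to $j$ is not covered is at most $\kappa/(120T)$.*

*Proof.* Condition on all random choices except the labels of $j$, and first fix $l$. Say that a block is *light* if $\mu_b(l)\le q(l)$. At least $\rho n$ blocks are light, so at least $\rho C/2$ copies have $\rho B/2$ or more light blocks. By Lemma 3.1(ii), each of these copies contains a route of light blocks.

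If the label of $j$ in such a copy is the pair of ends of that route, then $(j,l)$ is covered. Except in the one copy where $j$ may own a hidden path, this happens independently with probability at least $1/(2B^2)$. Hence $(j,l)$ is uncovered with probability at most $\exp(-(\rho C/2-1)/(2B^2))$.

It remains to account for adaptivity. Answers for other commodities do not depend on the labels of $j$. The answer to a call $(j,l)$ is determined by $l$ and one of at most $CB^2+2$ outcomes: a copy with a label, the hidden path, or no path. So the length functions in the first $h$ calls to $j$ belong to a set of size at most $h(CB^2+2)^h$ that does not depend on the labels of $j$. A union bound and (3.1) finish the proof. □

THEOREM 3.4. *There is an absolute constant $A$ such that the following holds for all $\epsilon\le1/24$ and $m,k\ge\epsilon^{-A}$. Suppose a randomized algorithm finds an $\epsilon$-approximate flow with probability at least $2/3$ in every acyclic network with $k$ commodities and $m$ unit capacity arcs, all other arcs being uncapacitated. Then it makes $\Omega(k/\epsilon)$ calls in the worst case.*

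*Proof.* Choose $A$ so that $m_0\le\epsilon^{-A}$. By averaging over the random bits, it suffices to show that a deterministic algorithm with at most $Q=\kappa kT/4$ calls succeeds on our random network with probability at most $2/5$. Put $M=\kappa k/(4T)=Q/T^2$.

For a block $b$, let the background rule answer calls as in §3.2, but ignoring the hidden paths of $b$. Let $X_b$ be the number of commodities that receive a call that is unguarded for $b$. The $R$ shortest links of $b$ have total length at least $R\mu_b(l)$. So a covered call with $\mu_b(l)\ge q(l)$ is guarded for $b$. A commodity counted by $X_b$ is therefore of one of three kinds.

1. It receives a call with $\mu_b(l)<q(l)$. Each call has this property for fewer than $\rho n$ blocks. On average over $b$, there are at most $\rho Q=M/30$ such commodities.
2. It receives more than $h$ calls. There are at most $Q/h=M/30$ such commodities.
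3. One of its first $h$ calls is uncovered. By Lemma 3.3, the expected number of such commodities is at most $\kappa k/(120T)=M/30$.

By Markov's inequality, the average over $b$ of $\Pr[X_b>M]$ is at most $1/10$.

Next consider the commodities for which the output sends flow on a path that lies within $b$ and contains no whole link. If there are at most $T+1$ of them, say that they are *named for $b$*. Otherwise none is named. By Lemma 3.2, when the output is feasible, the named commodities are exactly the owners of those hidden paths of $b$ that carry flow.

Let $b$ lie in copy $c$. Let $F$ be the set of commodities that have $\lambda_j(c)=\bot$ and own no hidden path outside $b$. At least $7k/8$ commodities own nothing, and each of them lies in $F$ independently with probability $1/2$. Thus

$$\Pr[\,|F|<k/4\,]\le e^{-9k/128}\le1/20.$$

Condition on all the labels, and on the partitions and owners of the other blocks. This fixes $F$ and the background rule, and the partition of $b$ remains uniform. Every choice of distinct owners for $b$ from $F$ forces the same number of labels to equal $\bot$, so all these choices give the observed labels the same probability. The owners of $b$ are therefore uniform among distinct members of $F$, independently of the partition.

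This is the experiment of §2.1, with $K=|F|$. When $K\ge k/4$, we have $K\ge T/\kappa$, $Q\le\kappa KT$ and $M\le\kappa K/T$. Lemma 2.3 now gives

$$\Pr[\text{the middle owner of }b\text{ is named for }b]\le\tfrac1{20}+\tfrac1{20}+\Pr[X_b>M].$$

So the expected fraction of blocks whose middle owner is named is at most $1/5$. This fraction exceeds $1/2$ with probability at most $2/5$.

Finally, suppose the output is feasible and the fraction is at most $1/2$. Use the lengths $l^\flat$ of Lemma 2.1 in the blocks whose middle path carries no flow, and $l^\sharp$ in the others. By Lemmas 2.1 and 3.2, every path that carries flow has length at least one. By weak duality, the value of the output is at most

$$n(T+1)-n/4<(1-\epsilon)\,n(T+1).$$

The hidden paths alone carry $n(T+1)$ units, so the output is not $\epsilon$-approximate. □

## 4. A matching algorithm.

We allow a weight $w_j>0$ for each commodity. The objective is the weighted sum of the flows, and the constraints of **(D)** become $l(P)\ge w_j$ for $P\in\mathcal P_j$. The families $\mathcal P_j$ may be restricted. We assume that $m,k\ge2$ and that some commodity has a path.

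Substitute $y(e)=u(e)l(e)$. Represent $P\in\mathcal P_j$ by the vector $a$ with $a(e)=1/(w_ju(e))$ for $e\in P$, and $a(e)=0$ otherwise. The dual problem is then to minimize $\|y\|_1$ subject to $y\ge0$ and $a\cdot y\ge1$ for all paths $a$. A call to $j$ at $y$ returns a path of $j$ that minimizes $a\cdot y$. If this minimum is less than one, $j$ is *violated*.

The algorithm maintains a set $\mathcal K$ of paths. Let $\beta(\mathcal K)$ be the optimum when only these paths are allowed, and let $\beta$ be the true optimum. To start, call every commodity at the all-ones vector, and let $\mathcal K$ contain the path with the least value of $s=\|a\|_1$. Then $\beta(\mathcal K)\ge1/s$. The vector with all entries $1/s$ is dual feasible, so $\beta\le m\beta(\mathcal K)$.

We then run the procedure in Figure 4.1 with $\eta=\frac18,\frac1{16},\dots$, stopping after the first run with $\eta\le\epsilon/6$. The set $\mathcal K$ is kept from one run to the next. The procedure tests each point on a sample before spending a sweep on it. It has a parameter $g\ge3$, and it uses

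$$\tau=\Big\lceil\frac1\eta\Big(1+\frac{\ln k}{\ln g}\Big)\Big\rceil$$

and the bound $I=O(m\log(m/\eta))$ from Lemma 4.2 below.

```
Input:  paths K, accuracy η, parameter g
Output: enlarged K, and a dual solution

Initialize ω(j) = 1 for all j,  Λ = (1+η)² β(K),  i = 0.
while i < τ
    if β(K) > Λ/(1+η) then Λ ← (1+η)² β(K)
    y ← centroid of Y = { y ≥ 0 : ‖y‖₁ = Λ, a·y ≥ 1 for all a in K }
    draw ⌈(g/η) ln I⌉ commodities independently, in proportion to ω
    call each distinct one at y
    if one of them is violated then add its path to K           (cut)
    else
        call all k commodities at y                             (sweep)
        if the violated ones have more than η/g of the total ω
            add the path of one of them to K                    (cut)
        else
            i ← i+1;  y_i ← y
            ω(j) ← g·ω(j) for every violated j
end while
Return K and (y_1 + ... + y_τ) / ((1−2η)τ).
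```

FIG. 4.1. *One run of the algorithm.*

LEMMA 4.1. *The vector returned by a run is dual feasible and has value at most $(1+6\eta)\beta(\mathcal K)$.*

*Proof.* Each increase of $i$ multiplies $\sum_j\omega(j)$ by at most $1+\eta$. If $j$ is violated at $v$ of the points $y_1,\dots,y_\tau$, then $g^v\le ke^{\eta\tau}$. Hence $v\le\ln k/\ln g+\eta\tau\le2\eta\tau$. Every path $a$ therefore satisfies $\sum_ia\cdot y_i\ge(1-2\eta)\tau$, which gives feasibility.

Since $\beta(\mathcal K)$ never decreases, $\|y_i\|_1\le(1+\eta)^2\beta(\mathcal K)$ for the final $\mathcal K$. For $\eta\le1/8$ we have $(1+\eta)^2/(1-2\eta)\le1+6\eta$. □

LEMMA 4.2. *A run makes at most $I=O(m\log(m/\eta))$ cuts.*

*Proof.* Whenever a centroid is computed, $\beta(\mathcal K)\le\Lambda/(1+\eta)$. So some $y^*\ge0$ with $\|y^*\|_1=\Lambda/(1+\eta)$ satisfies the constraints of $\mathcal K$. The set $Y$ contains $y^*+z$ for every $z\ge0$ with $\|z\|_1=\eta\Lambda/(1+\eta)$. It thus occupies at least a fraction $(\eta/(1+\eta))^{m-1}$ of the simplex $\{y\ge0:\|y\|_1=\Lambda\}$.

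By Grünbaum's theorem [11], a halfspace that omits the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So $O(m\log(1/\eta))$ cuts are made with any one value of $\Lambda$.

Between changes of $\Lambda$, the value $\beta(\mathcal K)$ grows by a factor of more than $1+\eta$. The first run has $\eta=1/8$ and starts with $\beta\le m\beta(\mathcal K)$, so it uses $O(\log m)$ values of $\Lambda$. By Lemma 4.1, each later run starts with $\beta\le(1+12\eta)\beta(\mathcal K)$, so it uses $O(1)$ values. □

THEOREM 4.3. *For every $0<\epsilon<1$ and $g\ge3$, the algorithm finds an $\epsilon$-approximate maximum weighted multicommodity flow, and a dual feasible solution of value at most $(1+\epsilon)\beta$. The expected number of calls is*

$$O\Big(\frac k\epsilon\Big(1+\frac{\log k}{\log g}\Big)+\frac{gm}\epsilon\log^2\frac m\epsilon\Big).$$

*Proof.* Output an optimal flow on the final set $\mathcal K$, together with the last dual solution. Lemma 4.1 and weak duality give both guarantees.

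Consider one run. Say that an iteration is *bad* if the commodities violated at $y$ hold more than an $\eta/g$ fraction of $\omega$. Every bad iteration ends with a cut, so there are at most $I$ of them. Each reaches the sweep with conditional probability at most $(1-\eta/g)^{(g/\eta)\ln I}\le1/I$. The sweeps that end with a cut therefore cost at most $k$ calls in expectation.

The samples in iterations that end with a cut cost at most $I\lceil(g/\eta)\ln I\rceil$ calls. Each of the other $\tau$ iterations costs at most $2k$. So the run makes $O(k\tau+gm\eta^{-1}\log^2(m/\eta))$ calls in expectation. The sum over all runs is within a constant factor of the bound for the last one. □

Taking $g=3$ gives the bound in Figure 1.1. For larger $k$, a larger $g$ removes the logarithms.

COROLLARY 4.4. *Fix $\delta>0$. For $\epsilon\le1/24$, $m\ge\epsilon^{-A}$ and $k\ge m^{1+\delta}$, the number of calls that a randomized algorithm needs to find an $\epsilon$-approximate maximum multicommodity flow with probability $2/3$ is $\Theta(k/\epsilon)$.*

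*Proof.* Theorem 3.4 gives the lower bound. For the upper bound, take $g=\max\{3,k^{\delta/(2+2\delta)}\}$ in Theorem 4.3. Then $\log k/\log g=O(1)$ and $gm\log^2(m/\epsilon)=O(k)$. Stopping the algorithm after three times the bound on its expected number of calls leaves a success probability of at least $2/3$. □

We do not know whether a deterministic algorithm can attain this bound, or whether Theorem 3.4 also holds when only the value of the flow is required.
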